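\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\Atoms}{\mathbf{P}}
\renewcommand{\O}{\mathbf{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\ce}{\models^{c}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Liquid Democracy: \\ A Dichotomy for Vote Copying on Interdependent Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines the integrity constraints under which vote copying in liquid democracy can always be brought to rest. Issues are binary, opinions are complete and consistent, and an agent may change a vote only to the one her proxy casts. Who moves, when, and on which issues is left free. If the constraint is equivalent to a {\em renamable Horn} formula, then a stable profile can be reached on every network and from every profile, with each vote changing at most twice. For every other satisfiable constraint on $m$ issues we construct a delegation network with $O(m^2)$ agents, and an initial profile, on which every policy and every schedule fails: at all times some agent differs from proxies whose votes are jointly consistent with her direct votes. Vote copying can thus be stabilized on exactly those agendas on which some unanimity rule is collectively rational.

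The same dichotomy holds for majority diffusion on directed networks, provided the issues are pairwise logically independent. In particular, pairwise diffusion of rankings of three or more alternatives can fail to terminate under every order of updates. By contrast, if agents may abstain, vote copying can be stabilized under every satisfiable constraint.
\end{abstract}

{\small \tableofcontents}

\section{Introduction}

In liquid democracy \cite{Behrens} a voter may name a different proxy for each issue. Two difficulties follow. Delegations may run in a cycle. And when issues are logically connected, the votes that an agent inherits from different proxies may contradict each other. Christoff and Grossi \cite{CG16,CG17} analyzed both. In \cite{CG16} they proposed to address them by reading delegation as {\em vote copying}: all agents start with an opinion, repeatedly copy their proxies without ever becoming inconsistent, and are counted once opinions have settled. For one policy of this kind they proved convergence when all cycles are unanimous. They asked what is necessary for stabilization, and what other policies could achieve.

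The proposal needs a procedure that settles whatever delegations the voters choose. The copying process of \cite{CG16} is not one, since two agents who copy each other simultaneously can swap votes forever. That failure, however, disappears if one of them waits. The basic question is whether there are failures that {\em no} way of organizing the copying can avoid, and under which constraints they occur.

\paragraph{Scientific context and contribution}
Without constraints, synchronous diffusion of binary opinions has been studied in \cite{GLP,CG17b}, and its convergence under the majority rule is PSPACE-complete \cite{CLPT}. The last paper names asynchronous updating as an open direction. With constraints, termination has been proved under conditions on the network or on the opinions, for rankings in \cite{BEEG} and for general constraints in \cite{BGP}. Another line of work repairs inconsistent delegated ballots by a central computation \cite{BT,ColleyGrandi}. To our knowledge, the constraints that allow termination on all networks have not been characterized.

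We give this characterization for vote copying with complete binary opinions (Theorem \ref{thm:main}). We assume only that agents stay consistent and that a vote changes only to that of the proxy. The decisive condition comes from the theory of aggregation: the agenda must not be {\em blocked} in the sense of Nehring and Puppe \cite{NP}. Equivalently, the constraint must be renamable Horn.
\begin{itemize}
\item On an agenda that is not blocked, a two-phase policy, in which agents may copy on some issues only, stabilizes every network.
\item On every blocked agenda there are a network and a profile that cannot be stabilized, even with randomization, memory or a central coordinator. Unless some agent ignores her proxies forever, almost the whole electorate can be made to swing between two opinions indefinitely.
\end{itemize}
We obtain the same dichotomy for majority diffusion on a single network when issues are pairwise independent (Theorem \ref{thm:maj}). We also show that abstention removes the obstruction to vote copying on every agenda (Theorem \ref{thm:abs}).

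Three ingredients are borrowed. The link between blockedness, unanimity rules and Horn formulas is known \cite{NP,Lewis,DP}; see also \cite{DKKL}. The two-phase policy extends a familiar argument for one issue, in which all changes in one direction are made first (see, e.g., \cite{BE}). The oscillating networks are inspired by the self-timed pipelines of circuit theory \cite{MB,Sutherland}. The main new step is to build such a pipeline, by copying alone, out of an arbitrary blocked agenda.

\paragraph{Outline}
Section \ref{sec:prelim} fixes the framework. Section \ref{sec:horn} proves the positive results. Section \ref{sec:blocked} proves the impossibility result and the characterization. Section \ref{sec:maj} treats majority diffusion, and Section \ref{sec:concl} concludes.

\section{Binary Opinion Diffusion with Constraints} \label{sec:prelim}

\subsection{Opinions and Profiles}

Fix a set $\Atoms$ of $m$ issues and a satisfiable propositional constraint $\gamma$ over $\Atoms$. The {\em agenda} $\pm\Atoms$ is the set of literals, with $\neg\neg p$ read as $p$. An {\em opinion} is a set of literals containing exactly one of $p,\neg p$ for each issue $p$. A {\em model} is an opinion that satisfies $\gamma$. A set of literals is {\em consistent} if some model contains it, and {\em minimally inconsistent} if it is inconsistent while all its proper subsets are consistent. A consistent set is {\em closed} if it contains every literal that it entails together with $\gamma$.

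Given a finite set $N$ of $n$ agents, a {\em profile} $\O=(O_i)_{i\in N}$ assigns a model to each agent. Agent $i$ {\em holds} the literal $a$ if $a\in O_i$, and $\O(a)$ is the set of agents who hold $a$.

\subsection{Agenda conditions}

For literals $a,b$ on distinct issues, write $a\ce b$ (conditional entailment) if some minimally inconsistent set contains both $a$ and $\neg b$.

\begin{definition}[Blocked agenda \cite{NP}]
The agenda is {\em blocked} if, for some literal $a$, there are chains of conditional entailments from $a$ to $\neg a$ and from $\neg a$ to $a$.
\end{definition}

Let $d$ be an opinion, called the {\em default}. For opinions $x,y$, let $x\sqcap_d y$ agree with $x$ and $y$ where they agree, and with $d$ elsewhere. Applied to all the opinions in a profile, $\sqcap_d$ is the {\em unanimity rule} that departs from $d$ on an issue only when everybody does.

\begin{definition}[Renamable Horn constraint]
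The constraint $\gamma$ is {\em renamable Horn} if, for some $d$, its set of models is closed under $\sqcap_d$. That is, some unanimity rule is collectively rational.
\end{definition}

If literals are renamed so that $d$ rejects every issue, then $\sqcap_d$ is issue-wise conjunction. Closure under conjunction characterizes the sets of models of Horn formulas (see \cite{DP}). So the definition says that $\gamma$ is equivalent to a renamable Horn formula. The next fact is known, as is its converse. We recall the proof, which follows the idea of \cite{Lewis}.

\begin{fact}[cf.\ \cite{NP}] \label{fact:horn}
If the agenda is not blocked, then $\gamma$ is renamable Horn.
\end{fact}
\begin{proof}
Form the 2-CNF with a clause $a\to b$ whenever $a\ce b$. Since $a\ce b$ iff $\neg b\ce\neg a$, its implication graph is $\ce$. A 2-CNF is satisfiable iff no literal lies in the same strongly connected component of this graph as its negation \cite{APT}. So some opinion $d$ satisfies it, and every minimally inconsistent set has at most one literal in $d$. Suppose that $x,y$ are models and that $x\sqcap_d y$ contains a minimally inconsistent set $Y$. Then $Y\setminus d\subseteq x\cap y$, and the literal in $Y\cap d$, if any, belongs to $x$ or to $y$. Hence $Y\subseteq x$ or $Y\subseteq y$, a contradiction.
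\end{proof}

\begin{example} \label{ex:agendas}
Upper bounds on a budget, partial orders, equivalence relations and the discursive dilemma $r\leftrightarrow(p\wedge q)$ give renamable Horn constraints.

Linear orders of at least three alternatives, with one issue for each pair, give a blocked agenda. Indeed, the three-cycles are minimally inconsistent, so
\[
(\alpha\succ\beta)\ce(\alpha\succ\delta)\ce(\beta\succ\delta)\ce(\beta\succ\alpha),
\]
and symmetrically in the other direction. Accepting exactly $k$ out of $m\geq3$ issues, with $0<k<m$, is blocked too: $p\ce\neg q\ce r\ce\neg p\ce q\ce\neg r\ce p$.
\end{example}

\subsection{Networks and processes}

\begin{definition}[Influence network]
An {\em influence network} gives each agent $i$, at each profile $\O$, a possibly inconsistent opinion $f_i(\O)$, her {\em offer}. Offers are monotonic: if $a\in f_i(\O)$ and $\O(a)\subseteq\O'(a)$, then $a\in f_i(\O')$. We use two special cases.
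\begin{itemize}
\item A {\em delegation network} has a map $R_p:N\to N$ for each issue $p$. On $p$, agent $i$ is offered the vote of her proxy $R_p(i)$. If $R_p(i)=i$, she votes {\em directly} on $p$.
\item A {\em majority network} gives each agent a set of other agents, her {\em influencers}, the same for all issues. On each issue she is offered the literal held by a strict majority of them, and her own vote if there is no such literal.
\end{itemize}
\end{definition}

\begin{definition}[Steps and runs] \label{def:step}
A {\em step} leads from a profile $\O$ to any profile $\O'$ such that
\[
O'_i\subseteq O_i\cup f_i(\O)\qquad\mbox{for all } i\in N .
\]
A {\em run} is an infinite sequence of steps. A profile is {\em reachable} from $\O$ if finitely many steps lead to it.
\end{definition}

So any number of agents may move at once, each adopting any part of her offer that leaves her consistent. One example is the {\em individually rational Boolean DeGroot process} (BDP) of \cite{CG16}. There, in each round, every agent of a delegation network adopts her whole offer if it is consistent, and otherwise does nothing. Propositionwise updates \cite{BGP} and swaps of adjacent alternatives \cite{BEEG} are steps as well. The definition excludes repairs in which an agent changes a vote on which she agrees with her offer.

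\begin{definition}[Settled and stable profiles]
Agent $i$ is {\em unsettled} at $\O$ if $f_i(\O)$ is consistent and differs from $O_i$. A profile is {\em settled} if no agent is unsettled, and {\em stable} if no step changes it. A run is {\em responsive} if no agent, from some time on, keeps one opinion while being always unsettled.
\end{definition}

Stable profiles are settled. On delegation networks, the settled profiles are the fixpoints of the individually rational BDP. Our positive results reach stable profiles, and our negative results exclude even settled ones.

\subsection{Proxy profiles}

We also recall the static reading of delegation from \cite{CG16}. In a {\em proxy profile} each agent, on each issue, casts a vote or names another agent. Her {\em resolved opinion} is the set of votes found at the ends of her delegation chains. It is silent on the issues where her chain enters a cycle. The proxy profile is {\em individually rational} if all resolved opinions are consistent and closed. A {\em completion} chooses a vote for each cycle, on the issue of that cycle, and gives it to all agents whose chains enter the cycle. It is {\em consistent} if every agent then holds a model.

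\section{Liquid Democracy under Horn Constraints} \label{sec:horn}

The policy of this section has two phases. First, agents give up the positions that their offers do not sustain. Then they copy as they please.

\subsection{Pruning}

We will use the argument twice, so we state it abstractly. Let $\F$ be a family of subsets of a finite set $T$, closed under pairwise intersection. Order $\F^N$ by componentwise inclusion, and let each $\phi_i:\F^N\to2^T$ be order preserving. For $x,x'\in\F^N$ write $x\to x'$ if
\begin{align}
x_i\cap\phi_i(x)\ \subseteq\ x'_i\ \subseteq\ x_i\cup\phi_i(x)\qquad\mbox{for all } i\in N. \label{eq:between}
\end{align}
Let $\Pi(x)_i$ be the least member of $\F$ containing $x_i\cap\phi_i(x)$. It exists because $x_i$ is such a member. We call $\Pi$ {\em pruning}, and we call $x$ {\em supported} if $\Pi(x)=x$.

\begin{lemma} \label{lemma:prune}
For all $x,x'\in\F^N$ the following holds:
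\begin{enumerate}
\item $x\to\Pi(x)$ and $\Pi(x)\subseteq x$. Iterating $\Pi$ leads to the greatest supported tuple below $x$.
\item If $x$ is supported and $x\to x'$, then $x\subseteq x'$ and $x'$ is supported.
\end{enumerate}
\end{lemma}
\begin{proof}
\fbox{Claim 1} We have $x_i\cap\phi_i(x)\subseteq\Pi(x)_i\subseteq x_i$. So $x\to\Pi(x)$, and the iterates decrease to a supported tuple. The map $\Pi$ is order preserving. Hence any supported $z\subseteq x$ satisfies $z=\Pi^k(z)\subseteq\Pi^k(x)$ for all $k$.

\fbox{Claim 2} By \eqref{eq:between}, $x'_i\supseteq\Pi(x)_i=x_i$ for all $i$. Therefore $\phi_i(x')\supseteq\phi_i(x)$, and $x'_i\cap\phi_i(x')$ contains both $x_i\cap\phi_i(x)$ and $x'_i\setminus x_i$. A member of $\F$ that contains the first of these two sets contains $x_i$. If it also contains the second, it contains $x'_i$. So $\Pi(x')_i=x'_i$.
\end{proof}

\subsection{Convergence}

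Let the models be closed under $\sqcap_d$, and put $T=\pm\Atoms\setminus d$. An opinion $x$ is determined by $x\cap T$, and $(x\sqcap_dy)\cap T=x\cap y\cap T$. So the models form a family $\F$ as above, and the maps $\phi_i=f_i\cap T$ are order preserving. Condition \eqref{eq:between} is then exactly Definition \ref{def:step}. A pruning agent keeps the non-default votes that her offer confirms, together with their consequences, and returns to the default elsewhere.

\begin{theorem} \label{thm:horn}
Let $\gamma$ be renamable Horn. On every influence network and from every profile, pruning stops after at most $nm$ steps. In any run from the resulting profile, at most $nm$ steps change anything. In particular, a stable profile is reachable with each agent changing each vote at most twice.
\end{theorem}
\begin{proof}
By Lemma \ref{lemma:prune}, votes move only towards $d$ during pruning, and only away from $d$ afterwards. So each of the $nm$ votes changes at most once in each phase. To reach a stable profile, prune and then take non-trivial steps for as long as there are any.
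\end{proof}

For instance, the individually rational BDP converges within $nm$ rounds on every delegation network if it is started from the pruned profile. The default also resolves cycles under the static reading.

\begin{fact} \label{fact:completion}
If $\gamma$ is renamable Horn, every individually rational proxy profile has a consistent completion.
\end{fact}
\begin{proof}
Give each cycle the vote in $d$. Let $S$ be a resolved opinion, and combine all models containing $S$ by $\sqcap_d$. The result is a model containing $S$. Since $S$ is closed, these models disagree on every issue where $S$ is silent. There the result follows $d$, so it is the completed opinion.
\end{proof}

\subsection{Vote copying with abstention}

In this subsection only, let agents hold arbitrary consistent and closed sets of literals, as in the aggregation framework of \cite{CG16}. On a delegation network, $f_i(\O)$ is now the set of literals $a$ held by $i$'s proxy on the issue of $a$. In a {\em step with abstention}, an agent may add a literal only if it is offered and drop a literal only if it is not. Her opinion must remain consistent and closed.

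\begin{theorem} \label{thm:abs}
Let $\gamma$ be any satisfiable constraint. On every delegation network and from every initial profile, steps with abstention can reach a profile that no such step changes. On the way, each agent withdraws a vote at most once, and then casts one at most once, on each issue.
\end{theorem}
\begin{proof}
The consistent and closed subsets of $T=\pm\Atoms$ are closed under intersection. The maps $\phi_i=f_i$ are order preserving, and steps with abstention are given by \eqref{eq:between}. By Lemma \ref{lemma:prune}, opinions only shrink during pruning and only grow afterwards. Conclude as in Theorem \ref{thm:horn}.
\end{proof}

Direct votes and the votes of unanimous cycles are never withdrawn. Moreover, by Lemma \ref{lemma:prune}, no supported profile below the initial one retains a vote that pruning withdraws.

\subsection{Section Summary}

Copying can be stabilized whenever the admissible opinions are closed under intersection. With abstention this is always the case. With complete opinions it is the Horn condition, which we now show to be necessary.

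\section{Liquid Democracy on Blocked Agendas} \label{sec:blocked}

Disagreement in a cycle can end in two ways. The cycle may become unanimous, or the constraint may freeze it, as in an example of \cite{CG16}. We must rule out both, under every schedule. A small case shows how this can happen.

\begin{example} \label{ex:four}
Let $\gamma=r\leftrightarrow(p\leftrightarrow q)$ and $N=\mathbb{Z}/4\mathbb{Z}$. Even agents directly accept $r$ and odd agents directly reject it. Agent $i$ delegates $p$ to $i-1$ and $q$ to $i+1$. She can move only by changing both $p$ and $q$. As neighbors differ on $r$, she can do so iff, on $p$, she disagrees with $i-1$ and agrees with $i+1$. Initially let just $0$ and $1$ accept $p$, so that the circle splits into two arcs. An agent can leave her arc iff she is its first member and it has a second. So neither arc ever vanishes. One of them always has two members, and its first member is unsettled. This network is a ring of Muller's C-elements (cf.\ \cite{MB,Sutherland}).
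\end{example}

\subsection{Switches}

A {\em switch} is a pair $g=(v,u)$ of distinct models, read as a change from $v$ to $u$. It {\em introduces} the literals in $A_g=u\setminus v$. Its {\em reverse} $\bar g=(u,v)$ introduces their negations. An opinion is {\em within} $g$ if it is a subset of $u\cup v$; it then contains $u\cap v$. For $a,b\in A_g$, we say that $a$ {\em waits for} $b$ in $g$ if every model within $g$ that contains $a$ also contains $b$. In that case $\neg b$ waits for $\neg a$ in $\bar g$.

\begin{lemma} \label{lemma:switch}
Let the agenda be blocked. There is a non-empty set $\Gamma$ of at most $8m$ switches, closed under reversal, such that $K=\bigcup_{g\in\Gamma}A_g$ is strongly connected under the relation ``$a$ waits for $b$ in some $g\in\Gamma$''.
\end{lemma}
\begin{proof}
Let $a\ce b$, as witnessed by a minimally inconsistent set $Y$. Take models $u\supseteq Y\setminus\set{\neg b}$ and $v\supseteq Y\setminus\set{a}$. Then $a,b\in u$ and $\neg a,\neg b\in v$. Every model within $(v,u)$ contains $Y\setminus\set{a,\neg b}$, so $a$ waits for $b$ in $(v,u)$.

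Now let $g=(v,u)$ be a switch in which $a$ waits for $b$, with $|A_g|$ as small as possible. Let $x$ be a model within $g$. If $a\in x$, then $b\in x$ and $a$ waits for $b$ in $(v,x)$. Since $x\setminus v\subseteq A_g$, minimality gives $x=u$. Likewise, if $\neg b\in x$, then $\neg a\in x$ and $a$ waits for $b$ in $(x,u)$, so $x=v$. It follows that
\begin{align}
\mbox{for every } c\in A_g:\quad a \mbox{ waits for } c \mbox{ and } c \mbox{ waits for } b \mbox{ in } g. \label{eq:sandwich}
\end{align}

By blockedness, some closed $\ce$-walk of length less than $4m$ passes through a literal $a_0$ and through $\neg a_0$. Choose a switch as above for each of its edges. By \eqref{eq:sandwich}, the set $K_0$ of all literals introduced by these switches is strongly connected. Their reverses make $\set{\neg c\mid c\in K_0}$ strongly connected. Both sets contain $a_0$, so their union is strongly connected. Let $\Gamma$ consist of the chosen switches and their reverses.
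\end{proof}

\subsection{Pipelines}

We will send a wave of switches along an infinite line of agents. Lemma \ref{lemma:switch} will ensure that no literal runs far ahead of another. We then wrap the line into a circle, so that each agent performs her switch and its reverse in turn.

\begin{definition}[Pipeline]
A {\em pipeline} of half-period $h\geq2$ is a set of {\em nodes}, partitioned into non-empty finite {\em blocks} $B_k$, $k\in\mathbb{Z}$. Each node $t$ has a switch $g_t=(v_t,u_t)$, a set of {\em parents} in its own or the preceding block, and a rule computing its offer from its own and its parents' opinions. The node is {\em fresh} when it holds $v_t$ and {\em done} when it holds $u_t$. We require:
\begin{description}
\item[(P1)] The parent relation is acyclic.
\item[(P2)] A bijection $\sigma$ of the nodes maps each $B_k$ onto $B_{k+h}$, preserves parents and offer rules, and satisfies $g_{\sigma t}=\bar g_t$.
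\item[(P3)] If $t$ and its parents hold models within their switches, the offer of $t$ is within $g_t$. If moreover all its parents are done, the offer is $u_t$.
\end{description}
\end{definition}

Runs of a pipeline are as in Definition \ref{def:step}. They always start with the blocks $k<0$ done and the blocks $k\geq0$ fresh. By (P3), all nodes stay within their switches. By (P3) applied to $\sigma t$, a node $t$ whose parents are all fresh is offered $v_t$. So after $s$ steps the blocks $k\geq s$ are still fresh.

The {\em rear} $\rho$ is the least index of a block containing a node that is not done. Nodes in earlier blocks are offered what they hold, so $\rho$ never decreases. The pipeline has {\em width} $D$ if, at all times of all runs, the blocks $k\geq\rho+D$ are fresh.

The {\em folded network} has one agent $[t]$ for each $\sigma$-orbit, with the offer rule of $t$. This is well defined by (P2). Any $h$ consecutive blocks contain exactly one node of each agent. As $h\geq2$, a node and its parents belong to pairwise distinct agents. In the {\em initial profile}, $[t]$ holds $v_t$ for each $t\in B_0\cup\dots\cup B_{h-1}$.

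\begin{lemma} \label{lemma:fold}
Let a pipeline have width $D<h$. For the folded network, started from its initial profile, the following holds:
\begin{enumerate}
\item No reachable profile is settled.
\item Every responsive run has times $\tau_j$, for $j\geq h$, with $\tau_j\to\infty$, such that at time $\tau_j$ agent $[t]$ holds $v_t$ for all $t\in B_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $B_\rho\cup\dots\cup B_{\rho+h-1}$ the {\em window}. Given a run of the folded network, we build a run of the pipeline in which every node in the window has the opinion of its agent. This holds at the start, where $\rho=0$.

Suppose it holds at some time. If $t\in B_{\rho-1}$, then $t$ is done, and $\sigma t\in B_{\rho+h-1}$ is fresh because $h-1\geq D$. Both hold $u_t$, so $t$ too has the opinion of its agent. Hence each node in the window receives the same offer as its agent. Let these nodes move as their agents do, and let all others stay. This is a step of the pipeline. The blocks $k\geq\rho+h$ remain fresh, so the new rear satisfies $\rho\leq\rho'\leq\rho+h$. A node entering the window is $\sigma t$ for some $t\in B_k$ with $\rho\leq k<\rho'$. Now $t$ is done and agrees with its agent, and $\sigma t$ is fresh, so $\sigma t$ also holds $u_t$. This completes the construction.

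\fbox{Claim 1} By (P1), at any time $B_\rho$ contains a node $t$ that is not done although all its parents are. Agent $[t]$ is offered the model $u_t$ and does not hold it.

\fbox{Claim 2} Suppose that $\rho$ is eventually constant. Go through the nodes of $B_\rho$, parents first. Once the parents of $t$ are done for good, $t$ is always offered $u_t$. It can then only gain literals of $u_t$, so its opinion is eventually constant. By responsiveness that opinion is $u_t$. Thus all of $B_\rho$ is eventually done, a contradiction. So $\rho\to\infty$.

Let $\tau_j$ be the first time at which $\rho>j-h$. One step earlier, $B_j$ was fresh and outside the window, so it is still fresh. As $\rho$ grows by at most $h$ per step, $B_j$ is now inside the window, and $\tau_j\to\infty$.
\end{proof}

\subsection{Impossibility}

\begin{theorem} \label{thm:trap}
Let the agenda be blocked. The following holds:
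\begin{enumerate}
\item There are a delegation network with at most $8m(2m+1)$ agents and a profile from which no settled profile is reachable.
\item For each $\varepsilon>0$ there are a delegation network, a profile and models $u\neq v$ with the following property. In every responsive run from that profile, a fraction at least $1-\varepsilon$ of the agents holds $u$ infinitely often, and such a fraction holds $v$ infinitely often.
\item Some individually rational proxy profile has no consistent completion.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Gamma$ and $K$ from Lemma \ref{lemma:switch}, and let $h=|K|+1$. Write down $h$ lists of switches from $\Gamma$, each containing every member of $\Gamma$. Concatenate them to a sequence $g_0,\dots,g_{n-1}$, and extend it to all of $\mathbb{Z}$ by $g_{t+n}=\bar g_t$. The nodes are the integers, $\sigma t=t+n$, and the blocks are the $h$ lists and their translates. Since $\Gamma$ is closed under reversal, every block contains every switch of $\Gamma$.

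Call $t$ an {\em $a$-node} if $a\in A_{g_t}$. An $a$-node delegates the issue of $a$ to the nearest earlier $a$-node, which lies in the same or the preceding block. On the issues that its switch does not change, a node votes directly. With proxies as parents, (P1) and (P3) are clear. Condition (P2) holds because $\sigma$ maps the $a$-nodes onto the $\neg a$-nodes in order.

We show that this pipeline has width $|K|$. In every run,
\begin{align}
\mbox{if an $a$-node holds $a$, then so do all earlier $a$-nodes.} \label{eq:prefix}
\end{align}
This is true at the start. If it is true before a step, then an $a$-node holding $a$ is offered $a$ and keeps it. Any other $a$-node can acquire $a$ only if its proxy already holds $a$. So \eqref{eq:prefix} persists.

Say that $a$ has {\em reached} $B_k$ if some $a$-node in $B_k$ holds $a$. Suppose this is the case, and that $a$ waits for $b$ in $g\in\Gamma$. By \eqref{eq:prefix}, a node of $B_{k-1}$ with switch $g$ holds $a$. Its opinion is a model within $g$, so it holds $b$. Thus $b$ has reached $B_{k-1}$.

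Now let $B_j$ contain a node that is not fresh. Then some literal has reached $B_j$. By strong connectivity, every literal of $K$ has reached a block of index at least $j-|K|+1$. By \eqref{eq:prefix}, all blocks up to $j-|K|$ are done. Hence $j<\rho+|K|$, as required.

\fbox{Claim 1} Let each list contain each switch once. Then $n\leq8m(2m+1)$, and Lemma \ref{lemma:fold} applies.

\fbox{Claim 2} Add copies of one switch $(v,u)\in\Gamma$ to the first list, until they make up a fraction at least $1-\varepsilon$ of the $n$ agents. Apply the second claim of Lemma \ref{lemma:fold} to the even and to the odd multiples $j$ of $h$.

\fbox{Claim 3} Read the folded network, with its initial direct votes, as a proxy profile. For an issue $p\in K$, the $p$-nodes form one delegation chain, which is invariant under $\sigma^2$. Every agent who delegates $p$ has a node in this chain. So these agents form a single cycle. The resolved opinion of $[t]$ is therefore $u_t\cap v_t$, which is consistent and closed, being an intersection of models. A completion selects a set $C\subseteq K$ containing exactly one of $a,\neg a$ for each $a\in K$. It gives $[t]$ the opinion within $g_t$ that follows $C$ on the issues changed by $g_t$. If all these opinions were models, then $a\in C$ would imply $b\in C$ whenever $a$ waits for $b$ in a switch of $\Gamma$. Strong connectivity would give $C=K$, a contradiction.
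\end{proof}

For $\varepsilon<\frac12$, the second claim implies that the majority outcome itself changes infinitely often. Tolerating a small unsettled minority is therefore no remedy.

\subsection{Characterization}

\begin{theorem} \label{thm:main}
Let $\gamma$ be a satisfiable constraint. The following statements are equivalent:
\begin{enumerate}
\item The agenda is not blocked.
\item $\gamma$ is renamable Horn.
\item On every influence network and from every profile, a stable profile is reachable with each agent changing each vote at most twice.
\item On every delegation network and from every profile, a settled profile is reachable.
\item Every individually rational proxy profile has a consistent completion.
\end{enumerate}
\end{theorem}
\begin{proof}
\fbox{$1)\Rightarrow2)$} Fact \ref{fact:horn}.
\fbox{$2)\Rightarrow3)$} Theorem \ref{thm:horn}.
\fbox{$3)\Rightarrow4)$} Stable profiles are settled.
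\fbox{$2)\Rightarrow5)$} Fact \ref{fact:completion}.
\fbox{$4)\Rightarrow1)$ and $5)\Rightarrow1)$} Theorem \ref{thm:trap}.
\end{proof}

The same line separates success from failure when agents are not coordinated at all.

\begin{corollary}
In each round, let every agent independently choose a uniformly random model contained in $O_i\cup f_i(\O)$. This process converges almost surely on all delegation networks and from all profiles iff $\gamma$ is renamable Horn.
\end{corollary}
\begin{proof}
The process is a finite Markov chain in which every step has positive probability. Its absorbing states are the stable profiles. It converges almost surely from all states iff an absorbing state is reachable from each of them. Apply Theorem \ref{thm:main}.
\end{proof}

The restriction to copying in Definition \ref{def:step} is needed. Settled profiles with given consistent direct votes exist on every delegation network, by the method of sequential priority (cf.\ \cite{List,ColleyGrandi}). Treat the issues in a common order. On each issue, an agent whose vote is entailed by her direct and earlier votes casts that vote. The others follow their proxies, and each remaining cycle gets an arbitrary vote. All opinions stay consistent. If an agent's final offer is consistent, induction on the issues shows that she has followed all of it. So the profile is settled. In the network of Theorem \ref{thm:trap}, however, consistent agents can reach such a profile only if one of them abandons a vote that she shares with her proxy.

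\subsection{Section Summary}

One agenda condition governs both readings of liquid democracy. On a blocked agenda there are cycles that can be neither assigned a vote nor brought to rest by copying. On every other agenda a default makes both possible.

\section{Majority Diffusion on a Single Network} \label{sec:maj}

The construction above uses different proxies for different issues. We now show that the dichotomy survives when each agent consults one set of influencers by unweighted majority. Call the issues {\em pairwise independent} if any two literals on distinct issues are jointly consistent. This holds for linear orders, for the constraint of Example \ref{ex:four}, and for committees of exactly $k$ out of $m$ candidates with $2\leq k\leq m-2$.

\subsection{A majority pipeline}

Assume that the agenda is blocked and that the issues are pairwise independent. Take $\Gamma$ and $K$ from Lemma \ref{lemma:switch}, and put $w=2(m-1)$ and $h=|K|+2$.

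We need a way to make an agent depend on an influencer for one literal only. As in McGarvey's construction \cite{McGarvey}, we use voters with fixed opinions to set the margins. For each literal $\ell$, let $S_\ell$ be a group of $w$ agents without influencers. For each of the $w$ literals $c$ on the other issues, one member of $S_\ell$ holds a model containing $\neg\ell$ and $c$. These agents never move. We treat their opinions as constants in the offer rules, and add them to the network after folding.

For $g\in\Gamma$ let
\[
I_g=\set{(g',\ell)\in\Gamma\times\pm\Atoms \;\middle|\; \ell\in A_g\cap A_{g'} \mbox{ or } \neg\ell\in A_g\cap A_{g'}}.
\]
The map $(g',\ell)\mapsto(\bar g',\ell)$ is a bijection from $I_g$ to $I_{\bar g}$. Order these sets so that it preserves the order. For each $g\in\Gamma$, block $B_k$ contains the following nodes, all with switch $g$.
\begin{itemize}
\item There are $w$ {\em relays}, followed by one {\em join} for each element of $I_g$, in order. Over all blocks these nodes form a line, the {\em track} of $g$. Each track node is influenced by its predecessor on the track. Let $e(g,k)$ be the last node of this track in $B_k$.
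\item For each $(g',\ell)\in I_g$ there is a {\em probe}. It is influenced by the $w$ relays of $g$ in $B_k$, by $e(g',k-1)$, and by $S_\ell$. It is the second influencer of the join with the same index.
\end{itemize}
The parents of a node are its influencers outside the groups $S_\ell$. Let $\sigma$ send each node of $g$ in $B_k$ to the corresponding node of $\bar g$ in $B_{k+h}$.

\begin{lemma} \label{lemma:maj}
This is a pipeline of width $|K|+1$.
\end{lemma}
\begin{proof}
A track node has one or two influencers. So it is offered every literal they all hold, and it can acquire no other. A probe with index $(g',\ell)$ has $2w+1$ influencers, and the choice of $S_\ell$ gives:
\begin{description}
\item[(A)] It is offered every literal $c\neq\ell$ that all its relays hold, since some member of $S_\ell$ also holds $c$.
\item[(B)] It is offered $\ell$ iff all its $w+1$ parents hold $\ell$.
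\end{description}
Conditions (P1) and (P2) hold by construction, and (P3) is clear for track nodes. For a probe with switch $g=(v,u)$ we have $\ell\notin u\cap v$, so its offer is within $g$ by (A). If its parents are done, it is offered $u\setminus\set{\ell}$ by (A). If moreover $\ell\in u$, then $\ell\in A_g\cap A_{g'}$, and it is offered $\ell$ by (B). So (P3) holds.

Next, every run satisfies two invariants:
\begin{description}
\item[(I1)] If a track node of $g$ holds $a\in A_g$, so do its parents.
\item[(I2)] If a probe of $g$ with index $(g',\ell)$ holds $\ell$, and $\ell\in A_g$, then so do its parents.
\end{description}
Both hold at the start. Assume they hold before a step. By (I1), a track node of $g$ holding $a\in A_g$ keeps it. A probe of $g$ holding $a\in A_g$ keeps it provided all its relays hold $a$. This follows from (A) if $a\neq\ell$, and from (I2) and (B) if $a=\ell$.

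Consider a track node of $g$ that holds $a\in A_g$ after the step. Whether it kept or acquired $a$, all its parents held $a$ before the step. Its predecessor on the track keeps $a$. If the node is a join, then (I1) shows that all relays of $g$ in its block held $a$, so its probe keeps $a$ too. This proves (I1). Similarly, consider a probe as in (I2) that holds $\ell$ after the step. By (I2) or (B), its parents held $\ell$ before. They are track nodes of $g$ or $g'$, and $\ell\in A_g\cap A_{g'}$, so they keep $\ell$. This proves (I2).

For $a\in A_g$, say that $(g,a)$ has {\em cleared} $k$ if $e(g,k)$ holds $a$. By (I1), all nodes of $g$ in the blocks up to $k$ then hold $a$. By (I2), $(g',a)$ has cleared $k-1$ for every $g'\in\Gamma$ with $a\in A_{g'}$. If $a$ waits for $b$ in $g'$, then $(g',b)$ has cleared $k-1$ as well, by consistency. Follow a path of at most $|K|-1$ waiting relations from $a$, and change track once more at its end. We find that all pairs have cleared $k-|K|$. So $\rho>k-|K|$.

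Fix a time and let $k^*=\rho+|K|$. Since the rear never decreases, no pair has cleared $k^*$ at any time so far. By (I1), the nodes $e(g,k^*)$ and all later track nodes have always been fresh. The probes in the blocks after $k^*$ have therefore had only fresh parents, and are fresh too.
\end{proof}

\subsection{Characterization}

\begin{theorem} \label{thm:maj}
Let the issues be pairwise independent. The following statements are equivalent:
\begin{enumerate}
\item $\gamma$ is renamable Horn.
\item On every majority network and from every profile, a stable profile is reachable.
\item On every majority network and from every profile, a settled profile is reachable.
\end{enumerate}
If they fail, they fail on a network with $O(m^4)$ agents.
\end{theorem}
\begin{proof}
\fbox{$1)\Rightarrow2)$} Theorem \ref{thm:horn}.
\fbox{$2)\Rightarrow3)$} Stable profiles are settled.
\fbox{$3)\Rightarrow1)$} If $\gamma$ is not renamable Horn, the agenda is blocked by Fact \ref{fact:horn}. Fold the pipeline of Lemma \ref{lemma:maj} and add the groups $S_\ell$. Folding identifies no two parents of a node, so the result is a majority network. By Lemma \ref{lemma:fold}, no settled profile is reachable from its initial profile. It has $O(m)$ blocks, each with $O(m^2)$ nodes for each of $O(m)$ switches, and $O(m^2)$ further agents.
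\end{proof}

In pairwise preference diffusion \cite{BEEG} agents hold linear orders. An update swaps two alternatives that are adjacent in an agent's order, when a strict majority of her influencers ranks them the other way.

\begin{corollary}
For any number of alternatives from three on, there are a directed network and a profile of linear orders from which pairwise preference diffusion cannot terminate. After any sequence of updates, a further swap is available.
\end{corollary}
\begin{proof}
The agenda is blocked (Example \ref{ex:agendas}) and the issues are pairwise independent. Updates are steps. By Theorems \ref{thm:main} and \ref{thm:maj}, there are a network and a profile on which some agent is always unsettled. Her offer is a linear order different from her own, so it reverses some pair that is adjacent in her order. Where an offer differs from the agent's own vote, it is backed by a strict majority.
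\end{proof}

\begin{example}
Pairwise independence cannot be dropped from Theorem \ref{thm:maj}. Let $\gamma$ say that exactly one of $m\geq3$ options is accepted. This agenda is blocked. On a majority network, an agent can change to an option iff a strict majority of her influencers accepts it. Treat the options in turn, and let agents change to the current one until nobody can. Afterwards that option only loses supporters. An agent who leaves it has a majority for another, so nobody can change to it again. The final profile is stable.
\end{example}

\section{Conclusions} \label{sec:concl}

The paper has determined how far vote copying can reconcile delegation cycles with individual rationality. With complete binary opinions, it can always be stabilized exactly when the constraint is renamable Horn. Budget limits, partial orders and the discursive dilemma satisfy this condition. Rankings and committees of fixed size do not. On blocked agendas, a system that accepts arbitrary delegations, keeps ballots consistent and must settle has to permit abstention, or else override a vote that an agent shares with her proxy. Either concession suffices.

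Our negative results concern worst-case networks, and say nothing on how often such networks arise. Two classification problems remain open here. One is majority diffusion when some pairs of issues are logically related. The other is vote copying in which the schedule is free but agents must adopt their offers entirely or not at all. Blocked agendas fail there by Theorem \ref{thm:trap}, but pruning is no longer available on the others.

\end{document}
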